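\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, natbib, float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\algline}{\rule{\textwidth}{0.2mm}}

\title{Optimal lazy ABC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy approximate Bayesian computation (ABC) abandons some simulations at random and reweights the rest. \cite{Prangle} found the most efficient rule for one stopping decision, up to an undetermined constant, and left the general case open. This paper gives the optimal rule and the optimal importance density for any number of decisions. The probability of surviving to a given stage should be proportional to the square root of the running minimum of a Gittins index. The same index determines the local asymptotic minimax error per unit simulation time amongst all black-box algorithms, including those which pause, resume, compare or copy simulations and use arbitrary estimators. One self-tuning algorithm attains this limit without smoothness assumptions. Finally, the loss from using earlier rules is quantified. If the optimal rule improves efficiency by a factor $R$, then one stopping decision guarantees a factor of order $R^{1/2}$, and a product of $k$ memoryless decisions guarantees order $R^{1/k}$ for Markov simulators. Neither exponent can be improved.
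\end{abstract}

\section{Introduction}

ABC algorithms spend most of their time simulating datasets which are then rejected. Lazy ABC \citep{Prangle} interrupts each simulation, continues it with a probability $\alpha$ depending on some decision statistics $\phi$, and divides its weight by $\alpha$. The main tuning result for this method, Theorem 2 of \cite{Prangle}, is that effective sample size (ESS) per unit time is asymptotically maximised by
\begin{equation} \label{eq:old}
\alpha(\phi)=\min\Big\{1,\lambda\big[\xi(\phi)/\bar T_2(\phi)\big]^{1/2}\Big\}
\quad\text{for some }\lambda>0.
\end{equation}
Here $\xi(\phi)$ is the conditional second moment of the ordinary importance weight and $\bar T_2(\phi)$ is the expected remaining time. That paper leaves several questions open. These include the meaning of $\lambda$, the best importance density, how to tune several decisions, and how to exploit continuing one partial simulation many times. There is also a more basic question: whether an algorithm of a quite different form could make better use of partial simulations.

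This paper addresses these questions through three results. Theorem \ref{thm:tuning} solves the tuning problem for any finite number of decisions, with discrete or continuous statistics and arbitrary dependence between them. The solution requires a backward recursion with one scalar parameter. Theorem \ref{thm:minimax} removes the restriction to importance sampling. It gives the exact constant in the best achievable mean squared error for a posterior expectation, over all adaptive ways of running a black-box simulator, and shows that the constant can be attained without knowing the simulator. Theorem \ref{thm:restricted} shows that the improvement on \eqref{eq:old}, and on products of rules of that type, can be a power of the total efficiency gain, and finds the worst case powers.

The closest later work concerns two stages of simulation. \cite{PB} add early acceptance to lazy ABC, and \cite{PWB} allow a random number of continuations and tune its mean adaptively. \cite{Angelopoulos} solve a similar problem for two sources of labels, up to a one dimensional search. For many stages, optimal truncation distributions which do not depend on the simulated path are given by \cite{RG} and \cite{Cui}. Path dependent rules which compare a weight with a threshold include rejection control \citep{LCW} and weight windows \citep[e.g.][]{Vorba}, and \cite{Rath} tune roulette and splitting factors by a fixed point iteration. Each of these works within a prescribed family of estimators. Lower bounds over all adaptive designs are known for experiments which assign each unit one treatment \citep{Armstrong, LSL}, and \cite{ZL} study efficient longitudinal treatment assignment. The difficulty in the present setting is that paying for one stage buys the option of running the next, so the value of a stage depends on all later decisions.

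Several of the tools are borrowed. The index is that of \cite{Gittins}. The use of its running minimum comes from bandit theory \citep{Weber, EKK} and from the representation theorem of \cite{BEK}, a standard tool for monotone control. Lemma \ref{lem:balance} below is a pointwise form of that idea. Proving a lower bound by equalising information across the experimenter's options follows \cite{Armstrong}. The link made here is that the running minimum provides both the optimal rule and a least favourable perturbation of the simulator.

Section \ref{sec:background} sets out the framework and Section \ref{sec:tuning} gives the optimal rule. Section \ref{sec:adaptive} treats general algorithms, Section \ref{sec:restricted} compares restricted rules, and Section \ref{sec:discussion} discusses limitations. The longer proofs are in the appendices.

\section{Lazy ABC} \label{sec:background}

\subsection{Notation}

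A simulation has $n$ stages. Stage $t\in\{0,\ldots,n-1\}$ takes the state $X_t$ to $X_{t+1}$ and uses time $T_t\geq0$. States lie in standard Borel spaces and $X_{t+1}$ contains $X_t$ as a component, so no Markov assumption is being made. The law of $X_0$ is $P_0$ and that of $X_{t+1}$ given $X_t=x$ is $K_t(x,\cdot)$. Write $K_tf(x)=\int f(y)K_t(x,dy)$ and $c_t=\E(T_t|X_t)$. Arguments of functions of the state are usually omitted. Expectations of such functions refer to a simulation which is run to completion.

The state records whatever the algorithm may use. It could be the full output so far, or just the sequence of decision statistics. The final state determines a weight $Z\geq0$, with $z=\E(Z)>0$ and $\E(Z^2)<\infty$. Let $\xi=\E(Z^2|X_{n-1})$.

Let $\pi(\theta)$ be the prior density, $g(\theta)$ the importance density and $\hat L$ a non-negative likelihood estimator. For ABC, $\hat L$ is the indicator of acceptance. There are two cases of interest.
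\begin{itemize}
\item[] \emph{Fixed $g$.} Here $X_0$ is constant, $\theta$ is drawn from $g$ in stage $0$, and $Z=\hat L\pi(\theta)/g(\theta)$.
\item[] \emph{Free $g$.} Here $X_0=\theta$, $P_0$ is the prior, and $Z=\hat L$.
\end{itemize}

\subsection{Multiple stopping decisions}

Algorithm \ref{alg:lazy} is lazy ABC with $n-1$ decisions. For fixed $g$ its input $Q_0$ equals $1$, and for free $g$ it equals $g/\pi$.

\begin{algorithm}[htp]
\algline\\
{\bf Input:} A density $Q_0$ with respect to $P_0$, and functions $\alpha_t(X_t)\in[0,1]$ for $1\leq t<n$.\\
{\bf Algorithm:}
\begin{enumerate}
\item Draw $X_0$ from $Q_0\,dP_0$ and run stage $0$.
\item For $t=1,\ldots,n-1$: run stage $t$ with probability $\alpha_t(X_t)$, and otherwise return $W=0$.
\item Return $W=Z/Q_{n-1}$, where $Q_t=Q_0\alpha_1\cdots\alpha_t$.
\end{enumerate}
\algline
\caption{One iteration of lazy ABC with multiple stopping decisions \label{alg:lazy}}
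\end{algorithm}

A \emph{rule} is a choice of inputs for which $Q_{n-1}>0$ almost surely on $\{Z>0\}$. This ensures that $\E(W)=z$ and that the target distribution is unchanged. The second moment of $W$ and the expected time of an iteration are
\begin{equation} \label{eq:VC}
V(Q)=\E\sum_{t=0}^{n-1}\frac{r_t}{Q_t},\qquad C(Q)=\E\sum_{t=0}^{n-1}c_tQ_t,
\end{equation}
where $r_{n-1}=\xi$ and $r_t=0$ for $t<n-1$. Throughout, $0/0=0$ and $r/0=\infty$ for $r>0$. As in \cite{Prangle}, the \emph{efficiency} of a rule is its asymptotic ESS per unit time, $z^2/[V(Q)C(Q)]$.

\section{Tuning} \label{sec:tuning}

\subsection{Theory}

It is useful for Section \ref{sec:adaptive} to minimise $V(Q)C(Q)$ in greater generality. Let $r_t(X_t)\geq0$ be any Borel functions, and let $\Lambda\subseteq\{0,\ldots,n-1\}$ be a set of \emph{checkpoints} which contains $0$. These will be the stages at which a state can be copied. A \emph{design} is a sequence of Borel functions $Q_t(X_t)\in[0,\infty)$ such that $Q_t\leq Q_{t-1}$ for $t\notin\Lambda$. Algorithm \ref{alg:lazy} corresponds to $\Lambda=\{0\}$. The following is assumed from now on.
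\begin{itemize}
\item[C1] Each $c_t$ and $r_t$ is integrable. For every state $x$ and $u\geq t$, both $c_t(x)$ and $\E(r_u|X_t=x)$ are finite. For $t\in\Lambda$, $c_t>0$ everywhere.
\end{itemize}

For $\eta\geq0$ define, working backwards from $t=n$,
\begin{equation} \label{eq:recursion}
\begin{aligned}
H_t(x,\eta)&=\begin{cases}0&\text{if }t\in\Lambda\cup\{n\},\\ \max\{0,D_t(x,\eta)\}&\text{otherwise,}\end{cases}\\
D_t(x,\eta)&=r_t(x)-\eta c_t(x)+\int H_{t+1}(y,\eta)K_t(x,dy).
\end{aligned}
\end{equation}
To interpret this, suppose that stage $t$ earns $r_t$ and that time costs $\eta$ per unit. Then $D_t$ is the best expected profit from running at least one more stage and quitting no later than the next checkpoint. The \emph{index} $G_t$ is the break-even price, and $M_t$ is its minimum since the last checkpoint:
\[
G_t(x)=\inf\{\eta\geq0:D_t(x,\eta)\leq0\},\qquad
M_t=\begin{cases}G_t&\text{if }t\in\Lambda,\\ \min\{M_{t-1},G_t\}&\text{otherwise,}\end{cases}
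\]
with $\inf\emptyset=\infty$. Note that $M_t$ is a function of $X_t$. Finally let
\begin{equation} \label{eq:S}
S=\E\sum_{t=0}^{n-1}c_tM_t^{1/2}.
\end{equation}

\begin{theorem} \label{thm:tuning}
The design $Q^*_t=M_t^{1/2}$ has $V(Q^*)=C(Q^*)=S<\infty$. Every design with $V(Q)$ and $C(Q)$ finite satisfies
\[
V(Q)C(Q)\geq S^2.
\]
If $S>0$ and every $c_t$ is positive, then equality holds only when $Q$ is almost surely a constant multiple of $Q^*$.
\end{theorem}

The proof is in Appendix \ref{app:tuning}.

\subsection{Tuning $\alpha$ and $g$}

\begin{corollary} \label{cor:lazy}
Take $\Lambda=\{0\}$ and $r=(0,\ldots,0,\xi)$, and suppose $c_0$ is bounded away from zero. The largest efficiency of Algorithm \ref{alg:lazy} is $e^*=z^2/S^2$. It is attained by
\begin{equation} \label{eq:alpha}
Q_0\propto G_0^{1/2},\qquad \alpha_t=\min\Big\{1,\big[G_t/M_{t-1}\big]^{1/2}\Big\}.
\end{equation}
In particular, when $g$ is free the jointly optimal importance density is $g(\theta)\propto\pi(\theta)G_0(\theta)^{1/2}$.
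\end{corollary}

\begin{proof}
Since $V(Q^*)<\infty$, almost surely $Q^*_{n-1}>0$ on $\{\xi>0\}$, and hence on $\{Z>0\}$. So $\E(G_0^{1/2})>0$. This expectation is finite because $\E(c_0G_0^{1/2})\leq S$. Thus \eqref{eq:alpha} is a rule, and its design is a multiple of $Q^*$.
\end{proof}

For fixed $g$ the probability of running stage $t$ is $\lambda\min_{u\leq t}G_u^{1/2}$, where $\lambda=G_0^{-1/2}$. When $n=2$ and $X_1=\phi$, \eqref{eq:recursion} gives $G_1=\xi/\bar T_2$, which recovers \eqref{eq:old}. It also shows that $\lambda$ is the unique positive solution of
\[
\E\max\{0,\lambda^2\xi(\phi)-\bar T_2(\phi)\}=c_0.
\]
For any $n$, the break-even interpretation gives $\lambda$ a simple meaning under ABC rejection sampling. Namely, $\lambda^{-2}$ is the highest rate of acceptances per unit time which could be achieved by abandoning simulations with no regard for bias.

Two features of \eqref{eq:alpha} help in practice. First, errors in the indices do not accumulate. If each $G_t$ is estimated to within a factor $\kappa\geq1$ then so is each $M_t$. Hence $V$ and $C$ each grow by a factor of at most $\kappa^{1/2}$, and the efficiency is at least $e^*/\kappa$ however large $n$ is.

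Second, little memory is needed. Say that the decision statistics are \emph{Markov} if $X_t=(\phi_0,\ldots,\phi_t)$ for $t<n$, where $(\phi_t)$ is a Markov chain, $c_t$ depends only on $\phi_t$, and $\xi$ depends only on $\phi_{n-1}$. Then \eqref{eq:recursion} shows that $G_t$ is a function of $\phi_t$. So the optimal rule uses the past only through the single number $M_{t-1}$. Section \ref{sec:restricted} shows that this number cannot be dispensed with.

\section{Adaptive algorithms} \label{sec:adaptive}

Algorithm \ref{alg:lazy} treats simulations independently, never returns to an abandoned one, and discards its output. This section drops all of these restrictions. ESS is then no longer defined, so algorithms are compared by their mean squared error for a posterior expectation
\[
\mu=\E(Zh)/z,
\]
where $h$ is a function of $X_n$. Estimation of the evidence $z$ is covered by replacing $(Z,h)$ with $(1,Z)$.

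\subsection{Framework}

The spaces, the law $P_0$ and the functions $Z$ and $h$ are known. The \emph{simulator} $K=(K_0,\ldots,K_{n-1})$ can be accessed only by running it. One more condition is needed.
\begin{itemize}
\item[C2] Each $T_t$ is a known function of $X_{t+1}$, with $\E(T_t^2)<\infty$. Also $0\leq Z\leq1$ and $|h|\leq1$.
\end{itemize}
The first part says that timings are recorded in the state. Any bounded $Z$ and $h$ can be rescaled to meet the second.

An \emph{adaptive algorithm} proceeds in steps. At each step, as a measurable function of a random seed and all earlier output, it either halts or chooses a stage $t$ and a state $x$. It then receives a fresh draw $y$ from $K_t(x,\cdot)$ and is charged $T_t(y)$. For $t=0$ any $x$ may be chosen. For $t\geq1$, $x$ must be the output of an earlier run of stage $t-1$. Each such output can be used any number of times if $t\in\Lambda$, and at most once otherwise. The algorithm must halt almost surely, and then reports any measurable function $\hat\mu$ of its seed and output. Only simulation time is charged.

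This includes pilot runs, adaptive choice of $g$, early acceptance, and continuing the best members of a batch. It also includes splitting and resampling at checkpoints. The set $\Lambda$ describes the software: $\Lambda=\{0\}$ if a running simulation cannot be copied, and $\Lambda=\{0,\ldots,n-1\}$ if it always can.

An algorithm could guess $\mu$ correctly for one particular $K$, so performance must be assessed over a neighbourhood. For $0<\delta\leq1/2$ let $\mathcal N_\delta$ be the set of simulators $K'$ such that
\[
(1-\delta)K_t(x,\cdot)\leq K'_t(x,\cdot)\leq(1+\delta)K_t(x,\cdot)\quad\text{for all }t,x.
\]
A family of algorithms indexed by $B$ \emph{has budget $B$ on} $\mathcal N_\delta$ if its expected time is at most $(1+o(1))B$ as $B\to\infty$, uniformly on $\mathcal N_\delta$. Its scaled risk is
\[
\mathcal R(B,\delta)=B\sup_{K'\in\mathcal N_\delta}\E_{K'}\big[(\hat\mu_B-\mu(K'))^2\big].
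\]

\subsection{Theory}

Define
\[
F=Z(h-\mu)/z,\qquad d_t=\E(F|X_{t+1})-\E(F|X_t),\qquad v_t=\E(d_t^2|X_t),
\]
with conditional expectations computed from $K$ at every state. Let $S_h$ be the value of \eqref{eq:S} when $r_t=v_t$.

\begin{theorem} \label{thm:minimax}
Let $K$ satisfy C1, with $r_t=v_t$, and C2.
\begin{itemize}
\item[(a)] For every $\delta\in(0,1/2]$, every family of adaptive algorithms with budget $B$ on $\mathcal N_\delta$ satisfies
\[
\liminf_{B\to\infty}\mathcal R(B,\delta)\geq S_h^2.
\]
\item[(b)] There is a family of adaptive algorithms, not depending on $K$, which for every such $K$ has budget $B$ on $\mathcal N_{1/2}$ and satisfies
\[
\lim_{\delta\to0}\limsup_{B\to\infty}\mathcal R(B,\delta)=S_h^2.
\]
\end{itemize}
\end{theorem}

The two parts are proved in Appendices \ref{app:lower} and \ref{app:upper}. The algorithm in (b) uses a short pilot run, followed by independent iterations of a lazy sampler with control variates and with splitting at checkpoints. So, to first order, nothing is gained by pausing simulations or letting them interact. The benefit of being able to copy states is measured exactly by the dependence of $S_h$ on $\Lambda$. For example, if every stage is a checkpoint then $S_h=\E\sum_t(c_tv_t)^{1/2}$.

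Theorem \ref{thm:minimax} also limits how far ordinary lazy ABC, with its non-negative weights, can be improved upon.

\begin{corollary}
In the setting of Corollary \ref{cor:lazy} assume C2. Suppose $Z=u\hat L$, where $\hat L$ is an indicator with $\Pr(\hat L=1|X_{n-1})\leq\bar\gamma<1$. Suppose $u$ and $h$ are functions of $X_{n-1}$, and $h=\pm1$ with posterior probability $1/2$ each. Then $S_h^2\geq(1-\bar\gamma)/e^*$.
\end{corollary}

\begin{proof}
Here $\mu=0$. Writing $\gamma=\Pr(\hat L=1|X_{n-1})$ gives $v_{n-1}=u^2\gamma(1-\gamma)/z^2\geq(1-\bar\gamma)\xi/z^2$. So for every design, $V(Q)$ under $r=v$ is at least $(1-\bar\gamma)/z^2$ times its value under $r=(0,\ldots,0,\xi)$. Now apply Theorem \ref{thm:tuning} to both problems.
\end{proof}

For this $h$, the delta method shows that the self-normalised estimate from rule \eqref{eq:alpha} has asymptotic variance times cost equal to $1/e^*$. It is therefore within a factor $1/(1-\bar\gamma)$ of the best algorithm which does not copy states. The condition is natural when the last stage adds observation noise.

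\section{Restricted rules} \label{sec:restricted}

This section compares \eqref{eq:alpha} with the two kinds of rule tuned in \cite{Prangle}. Let $g$ be fixed, $\Lambda=\{0\}$ and $r=(0,\ldots,0,\xi)$. Write $V_1$ and $C_1$ for the values of \eqref{eq:VC} under standard ABC, that is $Q\equiv1$. The \emph{gain} of a rule is its relative efficiency $V_1C_1/[V(Q)C(Q)]$. The optimal gain is $R=V_1C_1/S^2\geq1$.

A \emph{$k$-decision rule} is one for which, on every path, at most $k$ of the $\alpha_t$ are below $1$. The case $k=1$ contains \eqref{eq:old} applied at any stopping time, with any statistics of the current state. A \emph{product rule} is one in which $\alpha_t$ depends only on $\phi_t$. This is the class studied in Appendix B.1 of \cite{Prangle}.

\begin{theorem} \label{thm:restricted}
Let $k\geq1$.
\begin{itemize}
\item[(a)] There is always a $k$-decision rule with gain at least $R^{k/(k+1)}/4$. There are ABC problems with $n=k+2$ and arbitrarily large $R$ in which every $k$-decision rule has gain at most $n^6R^{k/(k+1)}$.
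\item[(b)] If $n=k+1$ and the decision statistics are Markov, there is a product rule with gain at least $R^{1/k}/2$. There are such ABC problems with arbitrarily large $R$ in which every product rule has gain at most $n^6R^{1/k}$.
\end{itemize}
\end{theorem}

The rules are constructed in Appendix \ref{app:restricted}. The two examples below prove the upper bounds. In both, $Z$ is the acceptance indicator, $\theta$ plays no role, and $\varepsilon\in(0,1)$ is small.

\subsection{Example: increasing costs}

Let $n=k+2$ and let $J$ be uniform on $\{0,\ldots,k+1\}$. For $t<n$ the state $X_t$ reveals $\min(J,t)$. Stage $t$ takes time $\varepsilon^{-t}$ if $J\geq t$, and time $1$ otherwise. The last stage accepts with probability $\varepsilon^J$. Then
\[
1/n\leq V_1\leq1,\qquad \varepsilon^{-(k+1)}/n\leq C_1\leq n\varepsilon^{-(k+1)}.
\]
The design $Q_t=\varepsilon^{\min(J,t)}$ has $V=1$ and $C\leq n$. Hence $R\geq n^{-3}\varepsilon^{-(k+1)}$.

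Given a $k$-decision rule, let $q_t$ be the value of $Q_t$ on $\{J\geq t\}$. The path $J=k+1$ meets $k+1$ decisions, so $q_t=q_{t+1}$ for some $t\leq k$. The events $\{J=t\}$ and $\{J\geq t+1\}$ give $V\geq\varepsilon^t/(nq_t)$ and $C\geq\varepsilon^{-(t+1)}q_t/n$ respectively. So $VC\geq1/(n^2\varepsilon)$, and the gain is at most $n^3\varepsilon^{-k}\leq n^6R^{k/(k+1)}$.

\subsection{Example: a change of regime}

Here a simulation enters a slow and unpromising regime at a random time. Let $n=k+1$ and let $J$ be uniform on $\{1,\ldots,n\}$. Let $\phi_t$ be the indicator of $\{J\leq t\}$, which is a Markov chain. Stage $t$ takes time $\varepsilon^{-\phi_t}$, and the last stage accepts with probability $\varepsilon^{\phi_k}$. Then $1/n\leq V_1\leq1$ and $1/(n\varepsilon)\leq C_1\leq n/\varepsilon$. The design $Q_t=\varepsilon^{\phi_t}$ has $V=1$ and $C=n$. Hence $R\geq1/(n^3\varepsilon)$.

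Given a product rule, let $\beta_t=\alpha_t(1)$ and $q_t=\alpha_1(0)\cdots\alpha_t(0)$, with $q_0=1$. For $2\leq t\leq k$, the events $\{J=n\}$ and $\{J=t\}$ give $V\geq1/(nq_{t-1})$ and $C\geq q_{t-1}\beta_t/(n\varepsilon)$. The event $\{J=1\}$ gives $V\geq\varepsilon/(n\beta_1\cdots\beta_k)$ and $C\geq\beta_1/(n\varepsilon)$. Therefore
\[
VC\geq\frac{\beta_t}{n^2\varepsilon}\quad(2\leq t\leq k),\qquad VC\geq\frac1{n^2\beta_2\cdots\beta_k}.
\]
Multiplying these $k$ inequalities gives $VC\geq n^{-2}\varepsilon^{-(k-1)/k}$. So the gain is at most $n^3\varepsilon^{-1/k}\leq n^6R^{1/k}$. The product rule fails because it cannot distinguish a simulation which has just become slow from one which has already been thinned.

\section{Discussion} \label{sec:discussion}

A single recursion, \eqref{eq:recursion}, gives the optimal stopping rule for lazy ABC, its optimal importance density, and the limit on the accuracy of any black-box algorithm. A practical consequence is that the implicit equations derived in \cite{Prangle} for several continuous decision statistics need not be solved. Every product rule is a design for the history of those statistics, so \eqref{eq:alpha} is at least as efficient, and by Theorem \ref{thm:restricted} it can be far more so.

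The results have three main limitations. First, the lower bound does not apply to algorithms which exploit known structure, for example by pooling simulations through a known Markov property or by controlling the simulator's random numbers. Second, the tuning method in Appendix \ref{app:upper} is designed for generality. It has no rate of convergence and its overheads are not charged. Fitting \eqref{eq:recursion} by regression on a pilot run is a more natural practical method, but has not been tested here. Third, Markov chain versions of lazy ABC are subject to the lower bound, but their optimal tuning is not determined.

\appendix

\section{Proof of Theorem \ref{thm:tuning}} \label{app:tuning}

Backward induction and dominated convergence show that $D_t(x,\eta)$ is Borel in $x$, and is finite, continuous and non-increasing in $\eta$. They also show that
\begin{equation} \label{eq:Dbound}
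0\leq D_t(x,0)\leq\sum_{u\geq t}\E(r_u|X_t=x).
\end{equation}
Hence $G_t$ is Borel, $D_t(x,\eta)\geq0$ for $\eta\leq G_t(x)$, and $D_t(x,\eta)\leq0$ for $\eta\geq G_t(x)$. For $t\in\Lambda$ the bound $D_t(x,\eta)\leq D_t(x,0)-\eta c_t(x)$ shows that $G_t$ is finite. So every $M_t$ is finite.

\begin{lemma} \label{lem:balance}
Let $f:[0,\infty)\to[0,\infty)$ be Borel. Put $\Phi_t=f(M_t)H_t(X_t,M_t)$ for $t<n$, and $\Phi_n=0$. Then $0\leq\Phi_t<\infty$, $\Phi_t=0$ for $t\in\Lambda$, and at every state
\begin{equation} \label{eq:balance}
f(M_t)r_t+K_t\Phi_{t+1}=f(M_t)M_tc_t+\Phi_t.
\end{equation}
\end{lemma}

\begin{proof}
Only \eqref{eq:balance} needs proof. First, $H_t(X_t,M_t)=D_t(X_t,M_t)$. For $t\in\Lambda$ both sides are zero since $M_t=G_t$, and otherwise this holds because $M_t\leq G_t$.

Second, $f(M_t)H_{t+1}(X_{t+1},M_t)=\Phi_{t+1}$. This is immediate if $t+1\in\Lambda\cup\{n\}$ or if $M_{t+1}=M_t$. In the remaining case $M_t>M_{t+1}=G_{t+1}$, and both sides are zero.

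Now evaluate the definition of $D_t$ at $\eta=M_t$ and multiply by $f(M_t)$.
\end{proof}

\paragraph{The value of $Q^*$.}
If the $\Phi_t$ are integrable then taking expectations in \eqref{eq:balance} and summing gives
\begin{equation} \label{eq:sum}
\E\sum_tf(M_t)r_t=\E\sum_tf(M_t)M_tc_t.
\end{equation}
For $f\equiv1$ integrability follows from \eqref{eq:Dbound}. So $\E\sum_tM_tc_t<\infty$, and $S<\infty$ by the Cauchy--Schwarz inequality. For any other $f$, integrability holds whenever the right side of \eqref{eq:sum} is finite, by forward induction in \eqref{eq:balance} from $\Phi_0=0$.

Taking $f$ to be the indicator of $\{0\}$ shows that $r_t=0$ almost surely on $\{M_t=0\}$. Taking $f(\eta)=\eta^{-1/2}$, with $f(0)=0$, then gives $V(Q^*)=S=C(Q^*)$.

\paragraph{Optimality.}
Take $f(\eta)=1/\eta$, with $f(0)=0$, and write $i_t=f(M_t)r_t$. Then \eqref{eq:balance} gives, at every state,
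\begin{equation} \label{eq:potential}
i_t+K_t\Phi_{t+1}\leq c_t+\Phi_t.
\end{equation}
Let $Q$ be a design with $V(Q)$ and $C(Q)$ finite, and put $Q_n=0$. Then $Q_{t+1}\Phi_{t+1}\leq Q_t\Phi_{t+1}$, since either $Q_{t+1}\leq Q_t$ or $\Phi_{t+1}=0$. Multiplying \eqref{eq:potential} by $Q_t$ therefore gives
\[
\E(Q_ti_t)+\E(Q_{t+1}\Phi_{t+1})\leq\E(Q_tc_t)+\E(Q_t\Phi_t).
\]
All terms are finite by forward induction, and summing gives $\E\sum_tQ_ti_t\leq C(Q)$. Almost surely both $Q_t$ and $M_t$ are positive on $\{r_t>0\}$. So by Cauchy--Schwarz,
\[
S^2=\Big(\E\sum_tr_t/M_t^{1/2}\Big)^2\leq\Big(\E\sum_tr_t/Q_t\Big)\Big(\E\sum_tQ_ti_t\Big)\leq V(Q)C(Q).
\]

\paragraph{Uniqueness.}
Suppose $V(Q)C(Q)=S^2>0$. Equality in Cauchy--Schwarz shows that, after rescaling $Q$ by a constant, $Q_t=Q_t^*$ almost surely on $\{r_t>0\}$. Then $V(Q)=C(Q)=S$. The pointwise minimum $Q'$ of $Q$ and $Q^*$ is a design with $V(Q')=S$, so $C(Q')\geq S$. If every $c_t$ is positive this forces $Q=Q'=Q^*$ almost surely. \qed

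\section{Proof of Theorem \ref{thm:minimax}(a)} \label{app:lower}

The proof constructs a perturbation of $K$ which moves $\mu$ at a rate close to $S_h$, but about which no algorithm can gather much more than one unit of Fisher information per unit time. Take $r_t=v_t$, and let $f$, $i_t$ and $\Phi_t$ be as in \eqref{eq:potential}. These functions are computed from $K$ and stay fixed.

\subsection{Perturbing the simulator}

Fix $b>0$ and $0<\rho\leq\delta$. Let $\chi_t(X_{t+1})$ be $d_tf(M_t)^{1/2}$ clipped to $[-b,b]$, and let $\psi_t=\chi_t-K_t\chi_t$. Then at every state
\[
|\psi_t|\leq2b,\qquad K_t\psi_t=0,\qquad K_t(\psi_t^2)\leq K_t(\chi_t^2)\leq i_t.
\]
For $|s|\leq s_0=\rho/(2b)$ define $K^s_t(x,dy)=(1+s\psi_t(y))K_t(x,dy)$. This simulator lies in $\mathcal N_\rho$.

A complete simulation under $K^s$ has density $\prod_t(1+s\psi_t)$ relative to one under $K$. So $\mu(s)=\mu(K^s)$ is a ratio of polynomials with positive denominator, and its derivative at zero is
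\[
\dot\mu(0)=\sum_t\E(F\psi_t)=\sum_t\E(d_t\chi_t).
\]
By monotone convergence, as $b\to\infty$ this increases to $\E\sum_tv_tf(M_t)^{1/2}=V(Q^*)=S_h$.

\subsection{Bounding the information}

Consider an algorithm whose expected time is at most $B'<\infty$ throughout $\mathcal N_\delta$, and run it on $K^s$. For a non-negative function $w$, let $\nu_t(w)$ be the expected sum of $w(x)$ over all runs of stage $t$, where $x$ is the input state. The expected time is $\sum_t\nu_t(K_t^sT_t)$, so
\[
(1-\rho)\sum_t\nu_t(c_t)\leq B'.
\]
Put $a_t=\nu_t(\Phi_t)$ for $t<n$ and $a_n=0$, and note that $a_0=0$. Then
\[
a_{t+1}\leq\nu_t(K^s_t\Phi_{t+1})\leq(1+\rho)\nu_t(K_t\Phi_{t+1}).
\]
The first inequality is trivial for $t+1\in\Lambda\cup\{n\}$. Otherwise it holds because $\Phi_{t+1}\geq0$ and each output of stage $t$ is used at most once. Applying $\nu_t$ to \eqref{eq:potential} now gives
\[
\nu_t(i_t)+(1+\rho)^{-1}a_{t+1}\leq\nu_t(c_t)+a_t.
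\]
By induction every $a_t$ is finite. Multiply by $(1+\rho)^{-t}$ and sum over $t$. The terms in $a_t$ cancel, leaving
\begin{equation} \label{eq:info}
\sum_t\nu_t(i_t)\leq(1+\rho)^n(1-\rho)^{-1}B'.
\end{equation}

Let $\mathcal H_j$ consist of the seed and the output of the first $j$ steps, padded with dummy values if the algorithm has halted. Its density under $K^s$ relative to $K$ is the product of $1+s\psi_t(y)$ over these steps. The score is the sum of the terms $\psi_t(y)/(1+s\psi_t(y))$. Under $K^s$, given the past, each term has mean $K_t\psi_t=0$ and variance
\[
K_t\big[\psi_t^2/(1+s\psi_t)\big]\leq i_t/(1-\rho).
\]
By \eqref{eq:info}, the Fisher information $I_j(s)$ of $\mathcal H_j$ is therefore at most $\kappa B'$ for every $j$ and $s$, where $\kappa=(1+\rho)^n(1-\rho)^{-2}$.

\subsection{Bounding the risk}

Give $s$ the prior density $p(s)=s_0^{-1}\cos^2(\pi s/(2s_0))$ on $[-s_0,s_0]$. This vanishes at the endpoints and has finite information $I_p=\int\dot p^2/p$. The van Trees inequality \citep{GL} states that any estimator of $\mu(s)$ based on $\mathcal H_j$ has Bayes risk at least
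\[
\frac{\big(\int\dot\mu(s)p(s)ds\big)^2}{\int I_j(s)p(s)ds+I_p}\geq\frac{\big(\int\dot\mu(s)p(s)ds\big)^2}{\kappa B'+I_p}.
\]
Its regularity conditions hold because $\mu(s)$ is smooth, and the likelihood is a polynomial in $s$ with bounded coefficients which is bounded away from zero.

As $j\to\infty$, the posterior mean of $\mu(s)$ given $\mathcal H_j$ converges in mean square to the posterior mean given the whole run. So the last bound also applies to any estimator based on the whole run. The maximum risk is at least the Bayes risk, and taking $B'=(1+o(1))B$ gives
\[
\liminf_{B\to\infty}\mathcal R(B,\delta)\geq\kappa^{-1}\Big(\int\dot\mu(s)p(s)ds\Big)^2.
\]
As $\rho\to0$ the right side tends to $\dot\mu(0)^2$. Letting $b\to\infty$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:minimax}(b)} \label{app:upper}

\subsection{A sampler with control variates}

Algorithm \ref{alg:cv} is a branching version of augmented inverse probability weighting \citep{RRZ}. For $t\notin\Lambda$ it has $Q_t/Q_{t-1}\leq1$, so it copies states only at checkpoints. The number of stages which it runs is bounded.

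\begin{algorithm}[htp]
\algline\\
{\bf Input:} A design $Q$, bounded away from $0$ and $\infty$, with $\int Q_0dP_0=1$. Bounded functions $m_t(X_t)$ for $0\leq t\leq n$.\\
{\bf Algorithm:}
\begin{enumerate}
\item Draw $X_0$ from $Q_0\,dP_0$ and run stage $0$.
\item For $t=1,\ldots,n-1$ and each output $x$ of stage $t-1$: round $Q_t/Q_{t-1}$ randomly to an adjacent integer, preserving its mean, and run stage $t$ from $x$ this many times.
\item Return the following, where the inner sum is over all runs of stage $t$, with input $x$ and output $y$:
\[
Y=\int m_0\,dP_0+\sum_{t=0}^{n-1}\sum_{x\to y}\frac{m_{t+1}(y)-m_t(x)}{Q_t(x)}.
\]
\end{enumerate}
\algline
\caption{One iteration of lazy sampling with control variates \label{alg:cv}}
\end{algorithm}

By induction on $t$, the sum of any bounded or non-negative function $w(y)$ over the runs of stage $t$ has expectation $\E[Q_tw(X_{t+1})]$. This has three consequences.
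\begin{itemize}
\item[(i)] The expected time is $C(Q)$, and $\E(Y)=\E(m_n)$.
\item[(ii)] If $m_t=\E(F|X_t)$ for all $t$ then the terms of the double sum are martingale differences. So $\Var(Y)=V(Q)$, with $r_t=v_t$.
\item[(iii)] For fixed $Q$, the linear map from $(m_0,\ldots,m_n)$ to $Y$ is continuous in mean square. This follows from Cauchy--Schwarz, as $1/Q_t$ and the number of terms are bounded.
\end{itemize}

\subsection{Candidates}

For each state space fix a countable algebra generating its Borel sets. Call a function \emph{simple} if it takes finitely many rational values, on sets from this algebra. The simple functions are countable, and are dense in $L^2$ of every probability measure.

A \emph{candidate} consists of simple functions $m_0,\ldots,m_{n-1}$ and a design built as follows. Take positive simple functions $q_t(X_t)$, form their running minimum since the last checkpoint, and rescale by a constant so that $\int Q_0dP_0=1$. Enumerate the candidates as $j=1,2,\ldots$. Let $L_j\geq1$ be a bound on $Q_t$, $1/Q_t$, $|m_0|,\ldots,|m_{n-1}|$ and the number of stages run in an iteration of candidate $j$. None of this depends on $K$.

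Write $C_j(K')$ for the expected time of candidate $j$ under a simulator $K'$. Write $\sigma_j^2(K',w)$ for the variance of its output when $m_n=w$.

\begin{lemma} \label{lem:dense}
$\inf_j\sigma_j^2(K,F)C_j(K)\leq S_h^2$.
\end{lemma}

\begin{proof}
For rational $\varepsilon\in(0,1)$ let $Q^\varepsilon$ be $Q^*$ clipped to $[\varepsilon,1/\varepsilon]$. Then $v_t/Q_t^\varepsilon\leq v_t/Q_t^*+v_t$ and $c_tQ_t^\varepsilon\leq c_tQ_t^*+c_t$. So $V(Q^\varepsilon)C(Q^\varepsilon)\to S_h^2$ as $\varepsilon\to0$, by dominated convergence.

The design $Q^\varepsilon$ is the running minimum of the clipped functions $G_t^{1/2}$. These are almost sure limits of simple functions with values in $[\varepsilon,1/\varepsilon]$. By dominated convergence again, and since rescaling leaves $VC$ unchanged, there are candidate designs with $V(Q)C(Q)$ arbitrarily close to $S_h^2$. For such a design, choose simple $m_t$ close to $\E(F|X_t)$ in $L^2$ and apply (ii) and (iii).
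\end{proof}

\subsection{Tuning}

Let $\ell=\log B$ and $N'=\lceil B^{3/4}\rceil$. Call candidate $j$ \emph{eligible} if $j\leq\ell$ and $L_j\leq\ell$. Every fixed candidate is eligible for large $B$. The algorithm is as follows.
\begin{enumerate}
\item Run $N'$ complete simulations from $P_0$. Let $\tilde z$ be the larger of $1/\ell$ and the sample mean of $Z$. Let $\tilde\mu$ be the sample mean of $Zh$ divided by $\tilde z$, and put $\tilde F=Z(h-\tilde\mu)/\tilde z$.
\item Run $N'$ iterations of each eligible candidate with $m_n=\tilde F$. Let $\hat\sigma_j^2$ be the sample variance of the output, using divisor $N'$. Let $\hat C_j$ be the larger of $\ell^{-2}$ and the sample mean time. Let $J$ be the first index minimising $\hat\sigma_j^2\hat C_j$.
\item Run $N=\lceil B/\hat C_J\rceil$ new iterations of candidate $J$ with $m_n=\tilde F$. Report $\tilde\mu$ plus their mean output.
\end{enumerate}

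Suppose this is run on $K'\in\mathcal N_{1/2}$. Let $z'$, $\mu'$ and $F'$ be the corresponding values of $z$, $\mu$ and $F$, and abbreviate $\sigma_j^2=\sigma_j^2(K',\tilde F)$ and $C_j=C_j(K')$. Below, $\tilde O$ hides powers of $\ell$ and constants depending on $K$. All bounds are uniform in $K'$.

\paragraph{Bias.}
For large $B$, $z'\geq2^{-n}z\geq1/\ell$, so the floor on $\tilde z$ does not increase its error. The fourth moment bound for means of bounded variables, together with $\tilde z\geq1/\ell$, shows that $\tilde z-z'$ and $\tilde\mu-\mu'$ have $L^4$ norm $\tilde O(B^{-3/8})$. The same is then true of $\sup|\tilde F-F'|$. By (i), the bias conditional on steps 1 and 2 is
\[
\tilde\mu+\frac{z'(\mu'-\tilde\mu)}{\tilde z}-\mu'=\frac{(\tilde\mu-\mu')(\tilde z-z')}{\tilde z}.
\]
This has mean square $\tilde O(B^{-3/2})$. The conditional variance is $\sigma_J^2/N$, so
\begin{equation} \label{eq:mse}
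B\E_{K'}\big[(\hat\mu_B-\mu')^2\big]\leq\E_{K'}(\sigma_J^2\hat C_J)+o(1).
\end{equation}

\paragraph{Accuracy of the pilot run.}
Since $|\tilde F|\leq2\ell$, eligible candidates have $|Y|\leq5\ell^3$. By Cauchy--Schwarz, the time of one of their iterations has second moment at most $\ell^2\sum_t\E_{K'}(T_t^2)=\tilde O(1)$. Also $C_j\geq\E(c_0)/(2\ell)\geq\ell^{-2}$ for large $B$, so the floor on $\hat C_j$ does not increase its error.

Let $A$ be the event that $\sup|\tilde F-F'|$, and $|\hat\sigma_j^2-\sigma_j^2|$ and $|\hat C_j-C_j|$ for all eligible $j$, are at most $B^{-1/8}$. By Chebyshev's inequality and a union bound, $A$ fails with probability $\tilde O(B^{-1/2})$.

\paragraph{Time.}
Steps 1 and 2 take expected time $\tilde O(B^{3/4})$. The conditional expected time of step 3 is $NC_J$. This is $(1+o(1))B$ on $A$, and is always $\tilde O(B)$. So the algorithm has budget $B$ on $\mathcal N_{1/2}$.

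\paragraph{Variance.}
The variable $\sigma_J^2\hat C_J$ is at most $25\ell^6\sum_j\hat C_j$, summing over eligible $j$, and so has second moment $\tilde O(1)$. By Cauchy--Schwarz the complement of $A$ contributes $o(1)$ to \eqref{eq:mse}.

Now fix a candidate $j$ and let $K'\in\mathcal N_\delta$. On $A$, the choice of $J$ gives $\sigma_J^2\hat C_J\leq\sigma_j^2C_j+o(1)$. The law of one iteration of candidate $j$ under $K'$ is at most $(1+\delta)^{L_j}$ times its law under $K$. A variance is the minimum mean squared deviation from a constant, so
\[
\sigma_j^2C_j\leq(1+\delta)^{2L_j}\Big[\sigma_j(K,F)+L_j^2\sup|\tilde F-F|\Big]^2C_j(K).
\]
On $A$, $\sup|\tilde F-F|\leq B^{-1/8}+\omega(\delta)$, where $\omega(\delta)$ is the supremum of $|F'-F|$ over all states and all $K'\in\mathcal N_\delta$. Complete simulations have density ratio between $(1-\delta)^n$ and $(1+\delta)^n$, so $\omega(\delta)\to0$ as $\delta\to0$. Substituting in \eqref{eq:mse} gives
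\[
\lim_{\delta\to0}\limsup_{B\to\infty}\mathcal R(B,\delta)\leq\sigma_j^2(K,F)C_j(K).
\]
As $j$ was arbitrary, Lemma \ref{lem:dense} bounds the left side by $S_h^2$. Part (a) gives equality. \qed

\section{Constructing restricted rules} \label{app:restricted}

This appendix completes the proof of Theorem \ref{thm:restricted}. Let $\eta=(V_1/S)^2$. The design $(M_t/G_0)^{1/2}$ is at most $1$, so $V_1\leq SG_0^{1/2}$ and hence $\eta\leq G_0$. Define
\[
w_t=\min\{1,(G_t/\eta)^{1/2}\},\qquad\bar Q_t=\min_{u\leq t}w_u=\min\{1,(M_t/\eta)^{1/2}\},
\]
so that $w_0=1$. By Theorem \ref{thm:tuning},
\[
V(\bar Q)\leq V_1+\eta^{1/2}S=2V_1,\qquad C(\bar Q)\leq\eta^{-1/2}S=C_1/R.
\]

For part (a) put $q=R^{-1/(k+1)}$. Let $Q_t$ be the smallest element of $\{1,q,\ldots,q^k\}$ which is at least $\bar Q_t$. This defines a $k$-decision rule, and $\bar Q_t\leq Q_t\leq\bar Q_t/q+q^k$. Hence $V(Q)\leq2V_1$ and
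\[
C(Q)\leq C_1/(qR)+q^kC_1=2C_1R^{-k/(k+1)}.
\]
The gain is therefore at least $R^{k/(k+1)}/4$.

For part (b) take $\alpha_t=w_t^{1/k}$. This is a product rule because $G_t$ is a function of $\phi_t$. There are at most $k$ factors in $Q_t$, so $\bar Q_t\leq Q_t\leq\bar Q_t^{1/k}$. Hence $V(Q)\leq2V_1$, and H\"older's inequality gives
\[
C(Q)\leq C(\bar Q)^{1/k}C_1^{1-1/k}\leq C_1R^{-1/k}.
\]
The gain is therefore at least $R^{1/k}/2$. \qed

\end{document}
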